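# The Price of a Shared Partition in Bayesian Local Spatial Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian local spatial feature selection (Huang, Peng, Sang and Lu, 2026) divides a domain into clusters, then selects and fits features separately in each cluster. With $q$ candidate features and boundedly many clusters and active features, it contracts at rate $(\log q/n)^{1/2}$, up to powers of $\log n$. We study how far this extends when $p\gg\log n$ of $q\ge\max(n,p^2)$ features are relevant and each acts on its own region. We assume uniform locations, independent bounded features, Gaussian noise, a working variance no smaller than the true one, a cap of order $p$ on active sets, and $o(n/\log n)$ blocks.

Over an explicit range of effect sizes, we prove a lower bound on the contraction rate that holds for every prior on partitions and active sets. For the spanning tree model, we find the best worst-case rate up to constant factors, among tunings with Poisson parameter at most one and a feature penalty in a class that contains all constant penalties. For example, suppose the regions are axis-parallel half-planes, the total signal is comparable to the noise, and $n^{1/4}\ll p\ll n/\log q$. Then this best rate in squared error is $(p\log q/n)^{1/3}$, whereas fitting one feature at a time achieves $p\log q/n$.

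## 1 Introduction

### 1.1 Motivation

In spatial omics, the genes that predict a protein can change from one part of a tissue to another. Huang, Peng, Sang and Lu (2026), hereafter HPSL, describe this by the regression

$$y(s_i)=x^T(s_i)\tilde\theta(s_i)+\epsilon(s_i),\qquad s_i\in\mathcal D=[0,1]^2,\quad 1\le i\le n,$$

where $x(\cdot)$ holds an intercept and $q$ candidate features, and $\tilde\theta(\cdot)$ is sparse and piecewise constant. Their local spatial feature selection (LSFS) model draws one partition of $\mathcal D$. Each cluster then receives its own active set and coefficients. When the numbers of clusters and active features are bounded, their Theorems 1–3 and Remark 3 give the rate $(\log q/n)^{1/2}$, up to powers of $\log n$.

It is natural to ask for such a result with many relevant features; their data analysis allows 50 per cluster. But different genes need not switch on at the same boundary. Suppose that $p/2$ features switch on across different vertical lines and $p/2$ across different horizontal lines. The truth is described by $p$ effects and $p$ thresholds. A partition shared by all features needs about $p^2/4$ clusters to represent it, and LSFS then fits a number of coefficients of order $p^3$.

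The posterior is free to merge clusters, bend them or drop features. We ask how much of the loss it can avoid in these ways.

### 1.2 Related work

**Domain partition models.** Huang and Sang (2025) prove consistency of spanning tree partitions with a possibly diverging number of clusters and a fixed covariate dimension. Huang, Peng and Sang (2026) improve the rate with a quotient graph prior, and Bhattacharyya and Sang (2026) treat complex responses. These results are upper bounds and do not concern a growing number of locally selected features. Classical boundary estimation is covered by Korostelev and Tsybakov (1993).

**Coefficient-specific models.** Li and Sang (2019), Luo, Sang and Mallick (2021) and Zhong et al. (2023) let each coefficient have its own clusters. Klopp and Pensky (2015) and Ghosh, Bhogale and Deshpande (2025) obtain nearly minimax rates for sparse varying coefficient models under smoothness conditions. We know of no earlier lower bound for a posterior that makes these coefficients share a partition.

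**Lower bounds for partition methods.** The closest idea is due to Tan, Agarwal and Yu (2022). They use rate–distortion theory to show that a single axis-aligned tree with honest leaf averages is inefficient for additive regression. Our first theorem rests on a similar balance between quantization error and variance. Here the clusters may be arbitrary unions of blocks chosen from the same data, features are selected within them, and their designs may be singular. We also use the small prior mass argument of Castillo (2008) and the tempering argument of Zhang (2006) and Bhattacharya, Pati and Yang (2019).

### 1.3 Contributions

We consider $p\gg\log n$ features with effects of order $\beta$, each active on a region with boundary length of order at most $\ell$. Let $\sigma_0^2$ be the noise variance, and write

$$\tau=\frac{\sigma_0}{\beta},\qquad \bar n=\frac{n}{\log q},\qquad r(x)=\min\left\{\Big(\frac{\tau^2p}{x}\Big)^{1/2},\Big(\frac{\tau^2}{x}\Big)^{1/3}\right\}.\tag{1}$$

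Under the design and growth conditions of Section 3, we prove the following for the integrated squared coefficient error. The first two results take a working variance of at least $\sigma_0^2$ and a cap of order $p$ on active sets.

1. With the local g-prior of HPSL and $o(n/\log n)$ blocks, no prior on partitions and active sets has a worst-case rate faster than $\beta^2p\ell\,r(n)$. This includes priors tuned on the data.
2. For their spanning tree model, the best worst-case rate over the tunings in Assumption 4 is $\beta^2p\ell\,r(\bar n)$, up to constants.
3. An estimator that treats the features separately is faster than $\beta^2p\ell\,r(\bar n)$ by a diverging factor. For the half-planes of Corollary 1, the posterior rate is the cube root of the bound this estimator achieves.

Section 2 recalls the model, Section 3 states the results, and Section 4 constructs the example behind both lower bounds. The remaining proofs are in the Supplementary Material that follows the Conclusion.

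## 2 Model

### 2.1 The prior for the domain partition

Divide $\mathcal D$ into $K^2$ equal square blocks, and let $\mathcal G$ be the graph joining blocks that share a side. Draw a spanning tree of $\mathcal G$, either uniformly or as the minimum spanning tree of i.i.d. uniform edge weights. Our results hold for both choices.

Draw $k$ from a Poisson$(\lambda)$ law truncated to $\{1,\dots,k_{\max}\}$, where $k_{\max}\le K^2$. Deleting $k-1$ uniformly chosen tree edges gives a partition $\pi^*=\{\mathcal D_1^*,\dots,\mathcal D_k^*\}$. Let $n_j$ be the number of observations in $\mathcal D_j^*$.

### 2.2 The priors for active sets and coefficients

Given $\pi^*$ and the design, the active sets $\nu_j\subseteq\{1,\dots,q\}$ are independent, with

$$\mathbb P(\nu_j\mid\pi^*)\propto\exp\{-|\nu_j|\alpha(n_j)\}\,\mathbb I(|\nu_j|\le q_{\max}).\tag{2}$$

Let $X_j$ be the design matrix of cluster $j$, with columns for the intercept and $\nu_j$. Its coefficients have the prior $\theta_j\sim \mathrm N\{0,g\sigma^2(X_j^TX_j)^\dagger\}$, where $g=\gamma n$ and $\dagger$ denotes the pseudoinverse. The likelihood is Gaussian with working variance $\sigma^2$.

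Write $\mathfrak D$ for the data and $\boldsymbol\nu=\{\nu_j\}$. Given $(\pi^*,\boldsymbol\nu,\mathfrak D)$, the coefficient vectors are independent, with

$$\theta_j\sim \mathrm N\Big\{\frac{g}{1+g}X_j^\dagger y_j,\ \frac{g\sigma^2}{1+g}(X_j^TX_j)^\dagger\Big\}.\tag{3}$$

In particular, $\theta_j$ lies in the row space of $X_j$. For $s\in\mathcal D_j^*$, set $\nu(s)=\nu_j$ and let $\tilde\theta(s)=\tilde\theta_j$ be $\theta_j$ padded with zeros.

## 3 Theoretical results

### 3.1 Notations

For $f:\mathcal D\to\mathbb R^{q+1}$, put $\|f\|_{\mathcal D}^2=\int_{\mathcal D}\|f(s)\|_2^2\,ds$. We use $|\cdot|$ for area or cardinality and $\triangle$ for symmetric difference. We write $a_n\ll b_n$ if $a_n/b_n\to0$. The true coefficient function and active set are $\tilde\theta_0(\cdot)$ and $\nu_0(\cdot)$.

Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the constants $M,\gamma,C_*$ below. All statements are for large $n$, and convergence of posterior probabilities is in probability.

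### 3.2 Assumptions and main theorems

**Assumption 1.** The locations are i.i.d. uniform on $\mathcal D$. The feature values $x_t(s_i)$, $1\le t\le q$, are i.i.d. with mean 0, variance 1 and absolute value at most $M$. The noises are i.i.d. $\mathrm N(0,\sigma_0^2)$. These three families are independent.

Let $\Theta$ be the class of coefficient functions with exactly $p$ coordinates of the form

$$\tilde\theta_{0,t}(s)=b_t\,\mathbb I(s\in A_t),\qquad \beta\le|b_t|\le2\beta,$$

and all other coordinates, including the intercept, equal to zero. The boundary of each $A_t$ relative to $\mathcal D$ must lie on a curve in $\mathcal D$ of length at most $4\ell$. For $\ell=1$, let $\Theta_{\rm half}\subset\Theta$ be the subclass in which every $A_t$ has the form $\{s_1\le z\}$ or $\{s_2\le z\}$, where $s=(s_1,s_2)$.

**Assumption 2.** The quantities $p,q,\beta,\sigma_0,\ell$ may depend on $n$ and satisfy:

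- 2.1. $q\ge\max(n,p^2)$ and $\log n\ll p\ll\bar n$.
- 2.2. $1\le\tau^2\le p$ and $p^3\le\tau^4\bar n$.
- 2.3. $\min\{1,p\,r(\bar n)\}\le\ell\le1$.

At $\tau^2=1$, each single effect is comparable to the noise. At $\tau^2=p$, the total signal is, and the second part of Assumption 2.2 is automatic. The choice $\ell=1$ is always allowed. Assumption 2 implies

$$(p/\bar n)^{1/2}\le r(\bar n)\le p/\bar n^{1/2},\qquad r(\bar n)\ll\ell.\tag{4}$$

**Assumption 3.** The constant $\gamma>0$ is fixed, $\sigma\ge\sigma_0$, and $p\le q_{\max}\le C_*p$ for a constant $C_*\ge2$.

The first theorem uses only (3), so it does not depend on how the partition and active sets are chosen.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $K_n^2\log n\ll n$. There exist $\tilde\theta_0\in\Theta$ and $c>0$ such that, with probability tending to 1,*

$$\sup_{\pi^*,\boldsymbol\nu}\ \mathbb P\big\{\|\tilde\theta-\tilde\theta_0\|_{\mathcal D}^2<c\beta^2p\ell\,r(n)\ \big|\ \pi^*,\boldsymbol\nu,\mathfrak D\big\}\le e^{-cp}.$$

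*The supremum is over all $K\le K_n$, all partitions of the $K^2$ blocks, contiguous or not, and all active sets of size at most $q_{\max}$.*

Averaging over $(\pi^*,\boldsymbol\nu)$ gives the same bound for the full posterior. Thus Theorem 1 covers every $\lambda$ and $\alpha(\cdot)$, selection of these by WAIC, and other partition priors on the blocks. Its condition on $K$ is weaker than Assumption 5.1 of HPSL.

For the spanning tree model we can determine the dependence on $q$ as well. Define

$$\Gamma(x)=p\{\alpha(x)+\log q\}+\log(\lambda^{-1}).$$

**Assumption 4.** The hyperparameters are nonrandom, $K^2\log n\le n$ and $\lambda\le1$. The function $\alpha(\cdot)$ is nonnegative and nondecreasing, with $\Gamma(n)\le C_*\Gamma(0)$.

The last condition holds for every constant $\alpha$, however large or small. It also holds whenever $\log(\lambda^{-1})\ge p\,\alpha(n)$, that is, whenever a new cluster is penalized at least as much as $p$ features.

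**Theorem 2.** *Under Assumptions 1 and 2, there exist $\tilde\theta_0\in\Theta$ and $c>0$ such that, for all hyperparameters satisfying Assumptions 3 and 4,*

$$\mathbb P\Big\{\|\tilde\theta-\tilde\theta_0\|_{\mathcal D}^2\ge c\beta^2p\ell\,r(\bar n),\ \ \int|\nu(s)\triangle\nu_0(s)|\,ds\ge c\,p\ell\,r(\bar n)\ \Big|\ \mathfrak D\Big\}\to1.$$

The sample size is divided by $\log q$ because every cluster pays again for selecting the same features. The next theorem shows that the coefficient bound is attained.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $\gamma>0$ and a sufficiently small $c_1>0$, and take*

$$K=\lceil c_1/r(\bar n)\rceil,\quad k_{\max}=K^2,\quad q_{\max}=p,\quad\alpha\equiv\log q,\quad\lambda=1/q,\quad\sigma^2=2\sigma_0^2.$$

*These choices satisfy Assumptions 3 and 4, and for every $M_n\to\infty$,*

$$\sup_{\tilde\theta_0\in\Theta}\mathbb E\,\mathbb P\big\{\|\tilde\theta-\tilde\theta_0\|_{\mathcal D}^2>M_n\beta^2p\ell\,r(\bar n)\mid\mathfrak D\big\}\to0.$$

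This tuning uses $p,\beta,\sigma_0$, and its penalties lie below the range in Assumption 5 of HPSL.

As a benchmark, we record what a standard minimum contrast argument gives when each feature is fitted separately.

**Proposition 1.** *Under Assumptions 1 and 2, there is an estimator $\hat\theta$, depending on $p,\beta,\ell$, with*

$$\sup_{\tilde\theta_0\in\Theta}\mathbb E\|\hat\theta-\tilde\theta_0\|_{\mathcal D}^2\le C\beta^2p\Big\{\ell\Big(\frac pn\Big)^{1/2}+\frac{p\log q}{n}\Big\}.$$

*Over $\Theta_{\rm half}$, an estimator computable in time polynomial in $(n,q)$ has risk at most $C\beta^2p^2\log q/n$.*

By (4), the displayed bound is $o\{\beta^2p\ell\,r(\bar n)\}$. The gap is widest for simple regions.

**Corollary 1 (half-planes).** *Let Assumptions 1 and 2.1 hold, with $\sigma_0=\ell=1$, $\beta=p^{-1/2}$ and $p\gg n^{1/4}$. The truths in Theorems 1 and 2 can be chosen in $\Theta_{\rm half}$. The worst-case rates in squared error over $\Theta_{\rm half}$ are as follows, up to constants.*

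| Procedure | Rate |
|---|---|
| Any shared partition prior covered by Theorem 1 | at least $(p/n)^{1/3}$ |
| LSFS, best tuning under Assumptions 3 and 4 | exactly $(p\log q/n)^{1/3}$ |
| One feature at a time | at most $p\log q/n$ |

A loss remains even with unit jumps and bounded total boundary length, which is the geometric setting of HPSL.

**Corollary 2 (bounded total boundary length).** *Let Assumptions 1 and 2.1 hold, with $\beta=\sigma_0=1$, $\ell=1/p$ and $p^5\le\bar n$. The truth in Theorem 2 can be chosen to satisfy Assumptions 1–4 of HPSL with constants independent of $n$. For all hyperparameters satisfying our Assumptions 3 and 4,*

$$\mathbb P\Big[\min\Big\{\|\tilde\theta-\tilde\theta_0\|_{\mathcal D}^2,\ \int\mathbb I\{\nu(s)\ne\nu_0(s)\}\,ds\Big\}\ge c\Big(\frac{p\log q}{n}\Big)^{1/2}\ \Big|\ \mathfrak D\Big]\to1.$$

**Remark 1.** The two errors in Corollary 2 are bounded in Theorems 3 and 2 of HPSL, respectively. There is no contradiction, because the numbers of true clusters and active features diverge here. The corollary shows that an extension of their rate to this setting must, for these tunings, keep the factor $(\log q)^{1/2}$ and gain a factor $p^{1/2}$.

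## 4 The example

Define $N(h)=\ell\min(p/h,h^{-2})$. This is the order of the number of clusters needed to resolve all boundaries to accuracy $h$. From (1),

$$N\{r(x)\}=\ell x\,r(x)/\tau^2,\qquad N(\delta h)\ge N(h)/\delta\quad(0<\delta\le1).\tag{5}$$

**Lemma 1.** *Let Assumption 2 hold and $1/n\le h\le r(\bar n)$. There exist $\tilde\theta_0\in\Theta$ with all $b_t=\beta$, an integer $1\le D\le p/4$, and a rectangular array of $N_0\ge N(h)/32$ congruent square cells, such that:*

1. *the cells have side at most $h$, and the array has at least 8 rows and 8 columns;*
2. *the union $\mathcal C$ of the cells satisfies $D|\mathcal C|\ge p\ell h/32$;*
3. *$\tilde\theta_0$ is constant on each cell, and its values on different cells have squared distance at least $\beta^2D/8$;*
4. *a set $H$ of $m\ge p/4$ features is active everywhere.*

*If $\ell=1$ and $ph\ge16$, we can take $\tilde\theta_0\in\Theta_{\rm half}$.*

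*Proof.* Put

$$p_1=\lfloor p/4\rfloor,\quad a=\lfloor\min\{p_1,\ell/(2h)\}\rfloor,\quad w=ah,\quad J=\lfloor\ell/w\rfloor,\quad D=\lfloor p_1/a\rfloor.$$

By (4), $a\to\infty$. Call $[0,Jw)\times[0,w)$ the base. On top of it place a row of $J$ square boxes of side $w$, and divide each box into $a\times a$ cells. Use four kinds of features.

- *Row features.* For each $1\le i\le a$, take $D$ features active on the base and on the lowest $i-1$ rows of every box.
- *Column features.* For each $1\le i\le a$, take $D$ features active on the base and on the leftmost $i$ columns of every box.
- *Code features.* Give the boxes binary words of length $p_1$ with pairwise Hamming distance at least $p_1/8$. The $t$-th code feature is active on the base and on the boxes whose word has a 1 in position $t$.
- *Global features.* The remaining $m=p-2aD-p_1\ge p/4$ features are active on all of $\mathcal D$.

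The words exist by the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), which supplies at least $2^{p_1/8}\ge n\ge J$ of them.

Each nonempty boundary lies on a staircase with horizontal length at most $\ell$ and vertical length at most $2Jw+2w\le3\ell$. Hence $\tilde\theta_0\in\Theta$.

Cells with different positions within their boxes differ in at least $D$ row or column features. Cells in different boxes differ in at least $p_1/8\ge D/8$ code features. This proves property 3.

The number of cells is $N_0=Ja^2\ge\ell a/(2h)$, and $a\ge\min(p,\ell/h)/16$. By Assumption 2.3, either $\ell=1$ or $\ell\ge ph$. In both cases $\min(p,\ell/h)=\min(p,1/h)$, so $N_0\ge N(h)/32$. Finally, $D\ge p_1/(2a)$ gives $DN_0h^2\ge p_1\ell h/4\ge p\ell h/32$.

For the last claim, take instead $a=\lceil1/h\rceil\le2/h\le p_1$ and $D=\lfloor p_1/a\rfloor$. Divide all of $\mathcal D$ into $a\times a$ cells. Assign $D$ features to each of the half-planes $\{s_1\le i/a\}$ and $\{s_2\le i/a\}$, $1\le i\le a$, and make the others global. Then $N_0=a^2\ge N(h)$ and $D|\mathcal C|=D\ge ph/32$. Different cells differ in at least $D$ features. ∎

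The code features prevent one cluster from serving several boxes, whatever its shape. The global features force every cluster that fits a cell to carry at least a constant multiple of $p$ coefficients.

To make this precise, fix $0<\eta\le1/32$. Call $v\in\mathbb R^{q+1}$ *accurate* if its squared distance to the value of $\tilde\theta_0$ on some cell is less than $\eta\beta^2D$.

**Lemma 2.** *(i) If $f$ takes at most $N_0/2$ distinct accurate values on $\mathcal C$, then $\|f(s)-\tilde\theta_0(s)\|_2^2\ge\eta\beta^2D$ throughout at least half of the cells. Consequently,*

$$\|f-\tilde\theta_0\|_{\mathcal D}^2\ge\eta\beta^2p\ell h/64.$$

*(ii) An accurate $v$ satisfies $\|v_H-\beta1_H\|_2^2<\eta\beta^2m$. In particular, it has fewer than $\eta m$ zeros in $H$.*

*Proof.* By property 3 and the triangle inequality, a vector is accurate for at most one cell. So for at least half of the cells, no value of $f$ on $\mathcal C$ is accurate for that cell. Property 2 then gives (i). Part (ii) follows from property 4 and $D\le m$. ∎

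## Conclusion

Under our assumptions, a shared partition with separately fitted clusters has a cost that no choice of partition prior removes. For the spanning tree model and the tunings of Assumptions 3 and 4, the best worst-case rate is $\beta^2p\ell\,r(n/\log q)$. It can be the cube root of a rate achieved by fitting features one at a time. This argues for coefficient-specific partitions, or for priors that share selections and effect sizes across clusters, when many features are locally active.

The lower bounds concern posterior contraction, as do the theorems of HPSL. We do not bound the error of the posterior mean, and we do not treat a working variance below the true one or a bounded number of features.

## Supplementary Material

### S.1 Two standard facts

**Block counts.** By Chernoff's inequality, a given block contains between $n/(2K^2)$ and $2n/K^2$ observations, except with probability $2\exp\{-n/(8K^2)\}$. If $K_n^2\log n\ll n$, this holds for all blocks and all $K\le K_n$ with probability tending to 1. Call this event $E_1$.

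**Singular values** (Vershynin, 2012, Theorem 5.39). Let $B$ be a $d_1\times d_2$ matrix with independent sub-Gaussian rows, each with identity second moment matrix. For every $z\ge0$,

$$\mathbb P\{s_{\min}(B)<\sqrt{d_1}-C\sqrt{d_2}-z\}\le2e^{-cz^2}.\tag{S1}$$

The constants depend only on the sub-Gaussian norm of the rows. In our applications it is bounded in terms of $M$.

### S.2 Proof of Theorem 1

Take the truth of Lemma 1 with $h=r(n)$; note that $n^{-1/2}\le r(n)\le r(\bar n)$. For a set $I$ of observations and a set $T$ of features, let $X_{I,T}$ be the corresponding submatrix of the design. We identify a union of blocks with the observations in it.

A cluster of low rank has little posterior variance, so we first show that such a cluster cannot be accurate.

**Lemma S1.** *There is $\eta\in(0,1/32]$, depending only on $M$, such that the following holds with probability tending to 1. Let $U$ be any union of blocks with $K\le K_n$, and let $T\subseteq H$ have $|T|\ge(1-\eta)m$. If the row space of $X_{U,T}$ contains a vector within squared distance $\eta m$ of $1_T$, then $\operatorname{rank}(X_{U,T})\ge\eta m$.*

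*Proof.* Condition on locations in $E_1$, and put $m_1=\lceil\eta m\rceil$. For each $K$, order the observations block by block. Let $I(U)$ consist of the first $m_1$ observations of $U$, or all of them if there are fewer.

The set $I(U)$ is determined by $K$ and the blocks it meets. There are at most $1+2m_1K^2/n$ such blocks. The logarithm of the number of possible sets $I(U)$ is therefore at most

$$\log K_n+(1+2m_1K_n^2/n)\log(K_n^2+1)=o(m).$$

The number of sets $T$ is at most $(e/\eta)^{\eta m}$.

Fix such a pair $(I,T)$. For small $\eta$, applying (S1) to $X_{I,T}^T$ with $z=\sqrt m/4$ gives

$$\lambda_{\min}(X_{I,T}X_{I,T}^T)\ge m/4,\tag{S2}$$

except with probability $2e^{-cm}$. The entries $W_i$ of $X_{I,T}1_T$ are independent. By Hoeffding's inequality, $\mathbb E\exp(cW_i^2/m)\le2$. Markov's inequality then gives

$$\|X_{I,T}1_T\|_2^2\le m^2/16,\tag{S3}$$

except with probability $2^{m_1}e^{-cm}$. These constants $c$ do not depend on $\eta$. For small enough $\eta$, a union bound gives (S2) and (S3) for all pairs with probability tending to 1.

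Suppose $U$ has fewer than $m_1$ observations, so that $I(U)=U$. By (S2) and (S3), the projection of $1_T$ onto the row space has squared norm at most $m/4$. Its squared distance from $1_T$ is then at least $(3/4-\eta)m>\eta m$, so the hypothesis of the lemma fails. If $U$ has at least $m_1$ observations, (S2) shows that the rank is at least $m_1$. ∎

Work on $E_1$ and the event of Lemma S1, and define accuracy with this $\eta$. Fix any $(\pi^*,\boldsymbol\nu)$. Call cluster $j$ *large* if $\operatorname{rank}(X_j)\ge\eta m$.

Suppose $\tilde\theta_j$ is accurate. By Lemma 2(ii), $T=\nu_j\cap H$ has size at least $(1-\eta)m$, and the $T$-coordinates of $\theta_j/\beta$ are within squared distance $\eta m$ of $1_T$. By (3), they form a vector in the row space of $X_{\mathcal D_j^*,T}$. So cluster $j$ is large.

*Case 1: at most $N_0/2$ clusters are large.* Lemma 2(i) gives $\|\tilde\theta-\tilde\theta_0\|_{\mathcal D}^2\ge\eta\beta^2p\ell\,r(n)/64$ almost surely under (3).

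*Case 2: more than $N_0/2$ clusters are large.* We have $\operatorname{tr}(X_j^TX_j)\le M^2n_j(q_{\max}+1)$ and $m\ge p/4$. So, for a suitable $C$, at most $\eta m/2$ eigenvalues of $X_j^TX_j$ exceed $Cn_j$. A large cluster therefore has at least $\eta m/2$ eigenvalues in $(0,Cn_j]$. Along the corresponding eigenvectors, the coordinates of $\theta_j$ are independent Gaussians with variances at least $c\sigma_0^2/n_j$.

On $E_1$, $|\mathcal D_j^*|\ge n_j/(2n)$. If $v_j$ is the average of $\tilde\theta_0$ over $\mathcal D_j^*$, Jensen's inequality gives

$$\|\tilde\theta-\tilde\theta_0\|_{\mathcal D}^2\ge\sum_j\frac{n_j}{2n}\|\tilde\theta_j-v_j\|_2^2.$$

A noncentral chi-square variable stochastically dominates the central one. So the right side dominates $c\sigma_0^2\chi_F^2/n$ for some $F\ge\eta mN_0/4\ge cpN(h)$. Now $\mathbb P(\chi_F^2<F/2)\le e^{-F/16}\le e^{-cp}$, and (5) gives $\sigma_0^2pN(h)/n=\beta^2p\ell\,r(n)$. This proves the theorem. ∎

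### S.3 A lower bound on the marginal likelihood

In Sections S.3–S.5, write $r=r(\bar n)$, $N=N(r)$, $\Gamma=\Gamma(n)$ and $Q=Np\log q$. By (4) and (5),

$$N\to\infty,\qquad \sigma_0^2Q=n\beta^2p\ell r,\qquad Q\le N\Gamma.\tag{S4}$$

Let $\mu$ and $\mu_0$ be the vectors of fitted and true means at the observations. Let $\Pi$ be the joint prior given the design, and put

$$R=\exp\Big\{\frac{\|y-\mu_0\|_2^2-\|y-\mu\|_2^2}{2\sigma^2}\Big\},\qquad Z=\int R\,d\Pi.$$

The posterior is $R\,d\Pi/Z$. Integrating over the noise gives

$$\mathbb E_\epsilon R=\exp\Big\{-\Big(1-\frac{\sigma_0^2}{\sigma^2}\Big)\frac{\|\mu-\mu_0\|_2^2}{2\sigma^2}\Big\}\le1.\tag{S5}$$

The next lemma is a crude form of the known relation between spanning tree weights and boundary length (see Procaccia and Tucker-Foltz, 2022).

**Lemma S2.** *Suppose a partition into $k$ connected clusters has $n_{\rm cut}$ edges of $\mathcal G$ between different clusters. If $k\le k_{\max}$ and $\lambda\le1$, its prior probability is at least $e^{-1}\lambda^kK^{-4k}(2K^2)^{-n_{\rm cut}}$.*

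*Proof.* We first show that the tree can induce the partition with probability at least $(2K^2)^{-n_{\rm cut}}$.

For the minimum spanning tree, it suffices that the cut edges receive the largest weights. Since $\mathcal G$ has fewer than $2K^2$ edges, this has at least the stated probability.

For the uniform tree, delete the cut edges one at a time and count maximal spanning forests. Deleting a bridge leaves the count unchanged. If the deleted edge lies on a cycle, fix such a cycle. In every maximal forest containing the edge, it can be exchanged for another edge of that cycle. At most $K^2-1$ forests have the same image, so the count falls by a factor of at most $K^2$. After all deletions, each remaining forest consists of one spanning tree per cluster. These forests extend to distinct spanning trees of $\mathcal G$ that can induce the partition.

The prior probability of $k$ is at least $e^{-1}\lambda^k/k!\ge e^{-1}\lambda^kK^{-2k}$. The required edges are then deleted with probability $\binom{K^2-1}{k-1}^{-1}\ge K^{-2k}$. ∎

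**Lemma S3.** *Fix $c_1\in(0,1]$. There are constants $C_1,C_2$, which may depend on $c_1$, with the following property. If Assumptions 1–4 hold, $K\ge c_1/r$ and $k_{\max}\ge\min(K^2,C_1N)$, then uniformly over $\Theta$,*

$$\mathbb E(-\log Z)\le C_2N\Gamma,\qquad \mathbb P(-\log Z\le C_2N\Gamma)\to1.$$

*Proof.* **Step 1: a comparison model.** Group the blocks into tiles of $u\times u$ blocks, where $u=\lceil Kr\rceil$, truncating tiles at the top and right of $\mathcal D$. The side $u/K$ lies between $r$ and $(1+1/c_1)r$. By (4), $K^2\log n\le n$ and $q\ge n$,

$$u\log n\le\log n+p(\log q\,\log n)^{1/2}\le2p\log q.\tag{S6}$$

Mark a tile if its closure meets one of the $p$ boundary curves. Each curve meets at most $C\ell/r$ tiles, and there are at most $Cr^{-2}$ tiles. Since $\ell=1$ whenever $pr>1$, the number of marked tiles satisfies $n_{\rm mk}\le CN$.

Make each marked tile a cluster, and make each connected component of unmarked tiles a cluster. Every such component borders a marked tile unless $n_{\rm mk}=0$. Hence

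$$k\le5n_{\rm mk}+1\le C_1N,\qquad n_{\rm cut}\le4u\,n_{\rm mk}.$$

Give every cluster the $p$ relevant features as its active set. By (2), each of these choices has probability at least $e^{-p\alpha(n)}(q+1)^{-q_{\max}}$. Lemma S2 and (S6) show that this model has prior probability at least $e^{-CN\Gamma}$.

Define $\bar\theta$ by setting coordinate $t$ to zero on the tiles that meet the $t$-th curve, and to its true value elsewhere. Then $\bar\theta$ is constant on clusters, and

$$\|\bar\theta-\tilde\theta_0\|_{\mathcal D}^2\le C\beta^2p\ell r.\tag{S7}$$

**Step 2: its marginal likelihood.** Let $P$ project onto the column space of this model, which has dimension $d\le k(p+1)$. Within the model, the prior on $\mu$ is $\mathrm N(0,g\sigma^2P)$. The prior mean of $R$ is therefore

$$(1+g)^{-d/2}\exp\Big[\frac{1}{2\sigma^2}\Big\{\|\epsilon\|_2^2-\|(I-P)y\|_2^2-\frac{\|Py\|_2^2}{1+g}\Big\}\Big].$$

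The mean vector $\bar\mu$ of $\bar\theta$ lies in the column space, so $\|(I-P)y\|_2\le\|y-\bar\mu\|_2$. Also $d\log(1+g)\le CQ$. It follows that

$$-\log Z\le CN\Gamma+\frac{U_1+U_2}{2\sigma_0^2},$$

where $U_1=\|\mu_0-\bar\mu\|_2^2$ and $U_2=2|\epsilon^T(\mu_0-\bar\mu)|+\|y\|_2^2/g$.

By (S4) and (S7), $\mathbb EU_1\le C\sigma_0^2Q$. For fixed $v$ we have $\mathbb E(x^Tv)^4\le C\|v\|_2^4$, and $\|\bar\theta(s)-\tilde\theta_0(s)\|_2^2\le4p\sigma_0^2$ for all $s$. Since $Q\gg p$,

$$\operatorname{Var}(U_1)\le Cp\sigma_0^4Q=o(\sigma_0^4Q^2),\qquad \mathbb EU_2\le C\sigma_0^2(Q^{1/2}+p)=o(\sigma_0^2Q).$$

Taking expectations proves the first claim. Chebyshev's and Markov's inequalities prove the second. ∎

### S.4 Proof of Theorem 2

Take the truth of Lemma 1 with $h=\delta r$, where the constant $\delta\le1/4$ is chosen below. By (5), $N_0\ge N/(32\delta)$. Set $\eta=1/32$.

We apply Lemma 2(i) both to $\tilde\theta(\cdot)$ and to $\beta1_{\nu(\cdot)}$. For the second function,

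$$\|\beta1_{\nu(\cdot)}-\tilde\theta_0\|_{\mathcal D}^2=\beta^2\int|\nu(s)\triangle\nu_0(s)|\,ds.$$

Call a cluster *rich* if it selects at least $p/8$ of the relevant features. By Lemma 2(ii), either function can be accurate only on rich clusters. So it suffices to show that at most $N_0/2$ rich clusters meet $\mathcal C$, with posterior probability tending to 1. Let $C_1,C_2$ be given by Lemma S3 with $c_1=1$. They do not depend on $\delta$.

*Case 1: $K<1/r$.* Let the array have $a_1$ rows and $a_2$ columns. Since $hK\le1/4$ and $a_1,a_2\ge8$, it meets at most $(a_1/4+2)(a_2/4+2)\le N_0/4$ blocks. It meets at most that many clusters.

*Case 2: $k_{\max}<C_1N$.* There are at most $N_0/2$ clusters once $\delta\le1/(64C_1)$.

*Case 3: $K\ge1/r$ and $k_{\max}\ge C_1N$.* Under (2), $\nu_j$ is uniform given its size. A union bound over subsets of the relevant features shows that a cluster is rich with prior probability at most

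$$2^p(q_{\max}/q)^{p/8}\le q^{-p/48},$$

where we used $q_{\max}/q\le C_*q^{-1/2}$. If $\alpha(0)\ge2\log q$, we have a second bound. The normalizing constant in (2) is at least 1, so the same probability is at most

$$\sum_{d\ge p/8}q^de^{-d\alpha(0)}\le2e^{-p\alpha(0)/16}.$$

In all cases it is at most $\varrho=\exp[-cp\{\alpha(0)+\log q\}]$.

Let $\mathcal A$ be the event that at least $k_1\ge3$ clusters are rich. The active sets are independent given $\pi^*$, and the normalizing constant of the truncated Poisson weights is at least $\lambda$. Hence

$$\Pi(\mathcal A)\le\frac{\varrho^{k_1}}{\lambda}\sum_{k\ge k_1}\binom{k}{k_1}\frac{\lambda^k}{k!}=\frac{\varrho^{k_1}\lambda^{k_1-1}e^\lambda}{k_1!}\le e^{-ck_1\Gamma(0)}\le e^{-c_2k_1\Gamma}$$

for a constant $c_2>0$. The last step uses Assumption 4. By (S5) and Fubini's theorem,

$$\mathbb E\,\mathbb P(\mathcal A\mid\mathfrak D)\le\mathbb P(-\log Z>C_2N\Gamma)+e^{C_2N\Gamma-c_2k_1\Gamma}.$$

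With $k_1=\lceil2C_2N/c_2\rceil$, the right side tends to zero by Lemma S3. Finally, choose $\delta$ small enough that also $k_1\le N/(64\delta)\le N_0/2$. This choice depends only on $M,\gamma,C_*$, so one truth serves all the hyperparameters. ∎

### S.5 Proof of Theorem 3

For large $n$, $K\le2c_1/r$. By (4),

$$n/K^2\ge p\log q/(4c_1^2).\tag{S8}$$

Thus Assumptions 3 and 4 hold, $K^2\log n\ll n$, and $\Gamma\le3p\log q$.

Put $L=\|\mu-\mu_0\|_2^2/(8\sigma_0^2)$. Since $\sigma^2=2\sigma_0^2$, (S5) gives $\mathbb E_\epsilon(e^LR)=1$. By Jensen's inequality under the posterior,

$$\mathbb E(L\mid\mathfrak D)\le\log\int e^LR\,d\Pi-\log Z.$$

The first term on the right has expectation at most zero, again by Jensen's inequality. Lemma S3 and (S4) now give

$$\mathbb E\,\mathbb E(\|\mu-\mu_0\|_2^2\mid\mathfrak D)\le Cn\beta^2p\ell r.\tag{S9}$$

To pass to coefficients, condition on locations in $E_1$. In a block with $n_B$ observations, apply (S1) to the intercept and any $2p$ features, with $z=\sqrt{n_B}/4$. There are at most $K^2q^{2p}$ choices of block and features. For small $c_1$, (S8) and a union bound show that, with probability tending to 1,

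$$\sum_{s_i\in B}\{x^T(s_i)v\}^2\ge\frac{n}{8K^2}\|v\|_2^2$$

for every block $B$ and every $v$ supported on the intercept and at most $2p$ features. This event does not depend on $\tilde\theta_0$.

On each block, $\tilde\theta-\bar\theta$ is a constant vector of this kind. On the event just described, therefore, $\|\tilde\theta-\bar\theta\|_{\mathcal D}^2\le8\|\mu-\bar\mu\|_2^2/n$, and

$$\|\tilde\theta-\tilde\theta_0\|_{\mathcal D}^2\le\frac{32}{n}\big(\|\mu-\mu_0\|_2^2+U_1\big)+2\|\bar\theta-\tilde\theta_0\|_{\mathcal D}^2.$$

By (S7) and (S9), the right side has expectation at most $C\beta^2p\ell r$. Markov's inequality completes the proof. ∎

### S.6 Proof of Proposition 1

**A finite dictionary.** Use a $G\times G$ grid with $G=\lceil(n/p)^{1/2}\rceil$. By (4), $\ell G\ge1$. Sample a boundary curve at $d=\lceil4\ell G\rceil+1$ points equally spaced in arc length, including its endpoints. Consecutive points lie in equal or touching squares, so there are at most $G^29^d$ possible sequences of squares.

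Remove these squares and all squares that touch them. This removes at most $9d$ squares, including every closed square that meets the curve. The rest form at most $36d$ connected components. Each component is inside the region or disjoint from it.

Let $\mathcal F$ consist of the functions $b\,\mathbb I(s\in U)$, where $U$ is a union of components arising from any such sequence and $b\in\{i\beta/n:i\in\mathbb Z,\ |i|\le2n\}$. Then $\log|\mathcal F|\le C(\ell G+\log n)$. Each coordinate of a member of $\Theta$ is within squared $L_2$ distance $C\beta^2\ell/G$ of $\mathcal F$.

**The estimator.** For each feature $t$, minimize

$$\int f^2-\frac2n\sum_ix_t(s_i)y(s_i)f(s_i)$$

over $f\in\mathcal F$. Keep the $p$ features with the smallest minima and set the other coordinates to zero. Since $0\in\mathcal F$, the result $\hat\theta$ minimizes the sum of these criteria over the set $\mathcal F_p$ of functions with zero intercept, coordinates in $\mathcal F$, and at most $p$ nonzero coordinates. Note that $|\mathcal F_p|\le(q|\mathcal F|)^p$.

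**The risk.** Let $\theta^\circ$ be a closest member of $\mathcal F_p$ to $\tilde\theta_0$. For $\Delta\in\mathcal F_p-\theta^\circ$, put

$$\xi_i=y(s_i)x^T(s_i)\Delta(s_i),\qquad \zeta(\Delta)=\frac1n\sum_i(\xi_i-\mathbb E\xi_i).$$

Since $\mathbb E\xi_i=\int\tilde\theta_0^T\Delta$, the definition of $\hat\theta$ gives

$$\|\hat\theta-\tilde\theta_0\|_{\mathcal D}^2\le\|\theta^\circ-\tilde\theta_0\|_{\mathcal D}^2+2\zeta(\hat\theta-\theta^\circ).$$

Let $V^2=p\beta^2\ge\sigma_0^2$. Given $s_i$, the two factors of $\xi_i$ are sub-Gaussian with scales $CV$ and $C\|\Delta(s_i)\|_2$, and $\|\Delta(s_i)\|_2\le4V$. The Cauchy–Schwarz inequality gives $\mathbb E|\xi_i|^j\le j!(CV^2)^{j-1}\|\Delta\|_{\mathcal D}^2$ for $j\ge2$. For $z=c/V^2$ with $c$ small, summing the exponential series yields

$$\mathbb E\exp\big[nz\{\zeta(\Delta)-\|\Delta\|_{\mathcal D}^2/8\}\big]\le1.$$

Hence $\mathbb E\max_\Delta\{\zeta(\Delta)-\|\Delta\|_{\mathcal D}^2/8\}\le\log|\mathcal F_p|/(nz)$. Using $\|\hat\theta-\theta^\circ\|_{\mathcal D}^2\le2\|\hat\theta-\tilde\theta_0\|_{\mathcal D}^2+2\|\theta^\circ-\tilde\theta_0\|_{\mathcal D}^2$, we obtain

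$$\mathbb E\|\hat\theta-\tilde\theta_0\|_{\mathcal D}^2\le3\|\theta^\circ-\tilde\theta_0\|_{\mathcal D}^2+\frac{C\beta^2p^2\log(q|\mathcal F|)}{n}.\tag{S10}$$

The bounds on $\mathcal F$ give the first claim.

For $\Theta_{\rm half}$, let $U$ range instead over $\{s_1\le i/n\}$ and $\{s_2\le i/n\}$, $0\le i\le n$. Then $|\mathcal F|\le Cn^2$, so exhaustive minimization takes polynomial time. The first term in (S10) is at most $C\beta^2p/n$, which gives the second claim. ∎

### S.7 Proofs of the corollaries

**Corollary 1.** Here $\tau^2=p$, so Assumption 2 holds. Since $p^4\gg n$, we have $r(x)=(p/x)^{1/3}$ for $x\in\{n,\bar n\}$, and $p\,r(n)\to\infty$. The values of $h$ used in Sections S.2 and S.4 therefore satisfy $ph\ge16$, and the half-plane version of Lemma 1 applies. The table follows from Theorems 1–3 and Proposition 1, with $\beta^2p=1$. ∎

**Corollary 2.** Here $\tau=1$ and $r(\bar n)=(p/\bar n)^{1/2}\le p^{-2}$, so Assumption 2 holds. In the first construction of Lemma 1, $\ell/(2h)\ge p/2$. Hence $a=p_1$, $D=1$ and $|\mathcal C|\ge h/32$. Section S.4 and Lemma 2(i) show that $\nu\ne\nu_0$ on at least half of $\mathcal C$, with posterior probability tending to 1. Together with Theorem 2, this proves the displayed claim.

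It remains to check the assumptions of HPSL. Their Assumptions 1 and 4, on the locations and the design, follow from our Assumption 1.

The true clusters are the cells, the base, and the rest of $\mathcal D$. All $p$ features are active on the base, and only the global ones are active on the rest. Every cell has the last column feature and lacks the first row feature, and different cells have different active sets. So all coefficient vectors are at distance at least 1 from each other, which is their Assumption 3.

The boundary set is a connected union of segments with total length at most $4N_0h+w\le4\ell a+w\le2$. This gives the covering bound in their Assumption 2.1.

Their Assumption 2.2 holds if any two points of a cluster can be joined within it by a path that is never closer to the boundary set than the closer endpoint. In a cell or the base, distance to the boundary set is a minimum of affine functions, so a segment works. In the remaining cluster this distance is nondecreasing in both coordinates, so two segments through $(1,1)$ work. ∎
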